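\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\def\R{\mathbb R}\def\X{\mathbb X}\def\Y{\mathbb Y}\def\Z{\mathbb Z}
\def\E{\mathbb E}\def\BB{\mathbb B}
\def\K{\mathcal K}\def\B{\mathcal B}\def\A{\mathcal A}\def\C{\mathcal C}
\def\D{\mathcal D}\def\T{\mathcal T}
\def\tr{{\rm tr}}\def\ee{{\bf e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian width and the first-order complexity of nonconvex conic-constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cone affects the cost of finding an $\epsilon$-Karush-Kuhn-Tucker point of a smooth nonconvex conic-constrained problem, when the constraint Jacobian is available only through products with vectors. We propose a feasible method that smooths the support function of a base of the polar cone and then withdraws the smoothing, one direction at a time, to pay for the errors of a secant model of the Jacobian. We also prove a lower bound for all deterministic methods. For {\em every} closed convex pointed cone with nonempty interior, the two bounds agree up to logarithms when $\epsilon$ is small and the constraints are many: the complexity is $(1+w)^{2/3}\epsilon^{-2}$, where $w$ is the Gaussian width of the base. For the standard cones they also agree for a single large constraint. The complexity is $\min\{m^{1/3}\epsilon^{-2},\epsilon^{-5/2}\}$ for a nonlinear semidefinite constraint of order $m\ge\epsilon^{-3/5}$, and $\epsilon^{-2-2/(3p-2)}$ for a high-dimensional $p$-cone constraint with $p\ge2$.
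\end{abstract}

\noindent{\bf Key words.} Conic-constrained optimization, oracle complexity, smoothing, Gaussian width, nonlinear semidefinite programming

\noindent{\bf MSC codes.} 65Y20, 90C22, 90C26, 90C60

\section{Introduction}
Nonlinear programs, second-order cone programs and semidefinite programs differ only in their cones. For interior point methods, the influence of the cone on complexity bounds is summarized by the barrier parameter. This paper looks for the corresponding quantity for first-order methods on nonconvex problems.

Let $\X$ and $\Y$ be finite-dimensional real Hilbert spaces, and let $\K\subset\Y$ be a closed convex pointed cone with nonempty interior. For $\bar y\in{\rm int}(\K)$, the set $\B:=\{u\in\K^\circ:\ip{\bar y}{u}=-1\}$ is a compact base of the polar cone. We scale $\bar y$ so that $\B$ lies in the unit ball. We consider
\begin{equation}\label{P}
\min_{x\in\X}\ f(x)\quad\text{s.t.}\quad g(x):=\gamma(x)+\sigma_\B(G(x))\le0,
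\end{equation}
where $\sigma_\B$ is the support function of $\B$. The constraint says that $G(x)-\gamma(x)\bar y\in\K$. One may take $\gamma=0$. We display the component along $\bar y$ separately because $\|\bar y\|$ can be large although its effect on $g$ has unit size. The data are normalized as follows.

\begin{assumption}\label{ass}
For a given $x^0\in\X$ and a fixed $\eta\in(0,1]$,
\begin{enumerate}[(i)]
\item $f,\gamma:\X\to\R$ and $G:\X\to\Y$ have $1$-Lipschitz derivatives;
\item $g(x^0)\le-1/4$ and $f(x^0)-\inf\{f(x):g(x)\le0\}\le1$;
\item $\|\nabla f\|$, $\|\nabla\gamma\|$ and $\|DG\|$ are at most $1$ on $\Omega:=\{x:g(x)\le0,\ f(x)\le f(x^0)+1\}$;
\item $\|\nabla\gamma(x)+DG(x)^*u\|\ge\eta$ whenever $x\in\Omega$, $u\in\B$ and $\gamma(x)+\ip{u}{G(x)}\ge-\eta$.
\end{enumerate}
\end{assumption}

Item (iv) is the uniform version of Robinson's constraint qualification; see \cite[section~2.4]{XPS}. We count evaluations of the functions, of $\nabla f$ and $\nabla\gamma$, and of products $DG(x)d$ and $DG(x)^*u$.

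Xu, Pong and Sze \cite{XPS} combined the moving balls approximation \cite{AST} with a {\em majorizing smoothing approximation} (MSA) of $\sigma_\B$. Their feasible method finds an $\epsilon$-Karush-Kuhn-Tucker ($\epsilon$-KKT) point in $O(\epsilon^{-3})$ iterations, and the penalty method in \cite{XPZ} has the same order. The order $\epsilon^{-2}$ is attainable when whole Jacobians are supplied (see, e.g., \cite{CGT,ZLLX}), but one Jacobian may cost $\dim\Y$ products. For the related class of nonconvex-concave minimax problems, the order $\epsilon^{-5/2}$ was reached up to logarithms in \cite{LJJ,KM} and shown to be optimal in \cite{PZL,ZXS}. In those lower bounds the dual feasible set belongs to the hard instance, so they do not describe a prescribed cone.

For convex problems, geometry is known to allow rates that beat smoothing. Matrix games with a simplex player need only $\widetilde O(\epsilon^{-2/3})$ products \cite{KOS}, which matches the lower bound in \cite{KS}. Gaussian widths of feasible sets enter the rates in \cite{MG,LGD}. In contrast, the analysis in \cite{XPS} sees the cone only through the parameters of its MSA, and these coincide for $\R^m_-$ and $\mathcal S^m_-$. Are these two cones equally hard, and which property of a cone determines the complexity of \eqref{P}?

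We answer these questions with an upper bound (Theorem~\ref{upper}) and a lower bound (Theorem~\ref{lower}), each valid for every cone. Up to logarithmic factors, they give the following optimal deterministic complexities.
\begin{enumerate}[(a)]
\item For an arbitrary cone, many constraints and small $\epsilon$, it is $(1+w(\B))^{2/3}\epsilon^{-2}$, where $w(\B)$ is the Gaussian width (Theorem~\ref{every}).
\item For $J$ semidefinite constraints of order $m$ with $Jm^{5/3}\ge1/\epsilon$, it is $\min\{m^{1/3}\epsilon^{-2},\epsilon^{-5/2}\}$ (Theorem~\ref{sdp}).
\item For the epigraph of any high-dimensional symmetric norm, it is given by an explicit formula (Theorem~\ref{sym}). The $p$-cones realize every exponent in $(2,5/2]$.
\end{enumerate}

The main new tool is an MSA that is {\em expendable}. Our method predicts the constraint values with a secant model of the Jacobian. When a prediction is off by a vector $e$, the method removes some smoothing in the direction $e$. This lowers the smoothed function by enough to absorb the error.

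Several ingredients are borrowed. Learning a matrix from failed steps is the idea of \cite{KOS}, and our update is Broyden's \cite{Br}. Gaussian and variance-corrected potentials are used in online learning \cite{ALST,SL}. The remaining parts of the method adapt restarted momentum \cite{LL}, hybrid extragradient steps \cite{SS} and the method of centers \cite{Po}. The lower bound uses zero-chains and resisting rotations \cite{CDHS,OX}, and it lengthens a nonconvex chain by inner chains as in \cite{PZL}.

Section~\ref{sec2} contains the geometric material and the construction of expendable MSAs. The method is analyzed in section~\ref{sec3} and the lower bound is proved in section~\ref{sec4}. We compare the two bounds in section~\ref{sec5} and discuss their limits in section~\ref{sec6}.

\section{Notation and preliminaries}\label{sec2}
\subsection{Notation}
In any Hilbert space, $\BB$ is the closed unit ball and $\omega$ is a standard Gaussian vector. For a compact set $\C$, let $\sigma_\C(y):=\max_{u\in\C}\ip uy$ and $w(\C):=\E\sigma_\C(\omega)$. For a differentiable convex $h$, let
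\[
\D_h(z',z):=h(z')-h(z)-\ip{\nabla h(z)}{z'-z}.
\]
We assume that $\epsilon$ is below a small absolute constant, and put $\ell:=\lceil\log(1/\epsilon)\rceil$. The letters $c$ and $C$ denote positive constants that depend at most on $\eta$. The symbol $\widetilde\Theta$ hides such constants, powers of $\ell$, and powers of the logarithm of the dimension of the cone.

A system of $J$ constraints is one constraint in $\K^J\subset\Y^J$, where $\Y^J$ has the product Hilbert norm. Its base $\B_J$ satisfies $\sigma_{\B_J}(y_1,\dots,y_J)=\max_j\sigma_\B(y_j)$.

\subsection{Widths and sections of a base}
Let $b_n(\B)$ be the largest $b>0$ such that $\sigma_\B(y)\ge b\|y\|$ on some $n$-dimensional subspace, and let $b_n(\B):=0$ if there is no such $b$. Our bounds involve
\begin{align}
\overline N(\B,\epsilon)&:=1+\inf\big\{w(\C)^{2/3}+\rho/\sqrt\epsilon:\ \B\subseteq\C+\rho\BB\big\},\label{Nup}\\
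\underline N(\B,\epsilon)&:=1+\max_n\,\min\big\{n\epsilon,\ b_n(\B)/\sqrt\epsilon\big\}.\label{Nlow}
\end{align}
The infimum is over $\rho\in[0,1]$ and compact convex sets $\C\ni0$. After intersecting $\C$ with $2\BB$, we may assume $\C\subseteq2\BB$. The set $\C={\rm conv}(\B\cup\{0\})$ has width at most $1+w(\B)$, so
\begin{equation}\label{Nw}
\overline N(\B,\epsilon)\le1+(1+w(\B))^{2/3}.
\end{equation}

We will use two results from convex geometry.
\begin{enumerate}[(F1)]
\item (Pisier \cite[Theorem~2.5]{Pi}.) If $u(\omega)$ takes values in the unit ball of a $D$-dimensional normed space, then $\sum_i\omega_i\E[\omega_iu(\omega)]$ has expected norm at most $C\log(2D)$.
\item (Pajor and Tomczak-Jaegermann \cite[Theorem~5.8]{Pi}.) If $\C$ is compact, convex and symmetric and $k\ge1$, then there is a subspace $E$ of codimension less than $k$ with $\C\cap E\subseteq Ck^{-1/2}w(\C)\BB$.
\end{enumerate}
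A standard trace duality argument now shows that a large width forces a large section.

\begin{lemma}\label{section}
Let $D:=\dim\Y$ and $\|y\|_\B:=\max\{\sigma_\B(y),\sigma_\B(-y)\}$. There are $k\ge1$, $b>0$ and a $k$-dimensional subspace on which $\|y\|_\B\ge b\|y\|$, such that $b\sqrt k\ge c\,w(\B)/\log^2(2D)$.
\end{lemma}
\begin{proof}
Since $\K$ is pointed, $\|\cdot\|_\B$ is a norm, so we may assume $w(\B)>0$. Choose a measurable $u(\omega)\in\B$ attaining $\sigma_\B(\omega)$, and put $S:=\E[u(\omega)\omega^*]$. Then $\tr S=w(\B)$. By (F1) in the dual norm of $\|\cdot\|_\B$, the set $\{S^*y:\|y\|_\B\le1\}$ has width at most $C\log(2D)$. By (F2), for each $k$,
\[
\|S^*y\|\le Ck^{-1/2}\log(2D)\,\|y\|_\B
\]
on a subspace of codimension less than $k$.

The singular values $s_1\ge\dots\ge s_D$ of $S$ sum to at least $\tr S$. Hence $js_j\ge w(\B)/(1+\log D)$ for some $j$. Take $k=\lceil j/2\rceil$, and intersect the subspace above with a $j$-dimensional subspace on which $\|S^*y\|\ge s_j\|y\|$. The intersection has dimension at least $k$, and $b=\sqrt k\,s_j/(C\log(2D))$ works on it.
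\end{proof}

\subsection{Support function and its expendable smoothing approximation}
We treat the objective and the constraint together. On $\Z:=\R^2\times\Y$, define
\[
\sigma(a,b,y):=\max\{a,\ b+\sigma_\B(y)\},\qquad|(a,b,y)|:=|a|+|b|+\|y\|.
\]
Then $\sigma=\sigma_\A$ for $\A:=\{(\beta,1-\beta,(1-\beta)u):\beta\in[0,1],\,u\in\B\}$, and $\A$ lies in the unit ball of the dual norm $|\cdot|_*$. A finite, possibly empty, list $\ee=(e_1,\dots,e_j)$ in $\Z$ is called {\em $r$-admissible} if
\[
\textstyle\sum_i\ip{v}{e_i}^2\le r^2\quad\text{whenever }|v|_*\le1.
\]
In particular, $|e_i|\le r$ for all $i$.

\begin{definition}
An {\em expendable MSA} with parameters $(r,\alpha,\zeta)$ assigns to each $r$-admissible list $\ee$ a convex function $h_\ee\in C^1(\Z)$ with $\sigma\le h_\ee\le\sigma+\alpha$, subject to the following condition. If $(\ee,e)$ is $r$-admissible, then $h:=h_\ee$ and $h^+:=h_{(\ee,e)}$ satisfy, for all $z\in\Z$,
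\begin{align}
h^+(z+e)&\le h(z)+\ip{\nabla h(z)}{e}+\zeta,\label{E1}\\
h^+(z)&\le h(z)-\D_h(z+e,z)+\zeta.\label{E0}
\end{align}
\end{definition}

As for ordinary MSAs \cite[section~2.3]{XPS}, the bounds $\sigma\le h\le\sigma+\alpha$ make $\nabla h(z)$ an $\alpha$-subgradient of $\sigma$. That is,
\begin{equation}\label{sub}
\nabla h(z)\in\A,\qquad\ip{\nabla h(z)}{z}\ge\sigma(z)-\alpha.
\end{equation}
Hence $h$ is $1$-Lipschitz for $|\cdot|$. Our general construction rests on a one-dimensional inequality.

\begin{lemma}\label{oned}
Let $\phi:\R\to\R$ be convex and $L$-Lipschitz, let $\kappa\ge5$, and let $\bar\phi(s):=\E\phi(s+\kappa\omega)$. Then, for $s\in\{0,1\}$,
\[
\phi(s)\le\bar\phi(s)-\D_{\bar\phi}(1,0)+2L\exp(-\kappa^2/32).
\]
\end{lemma}
\begin{proof}
Let $\varrho$ be the density of $\kappa\omega$. The measure $\phi''$ has mass at most $2L$, and
\begin{align*}
\bar\phi(s)-\phi(s)&=\int\E(\kappa\omega-|a-s|)_+\,\phi''(da),\\
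\D_{\bar\phi}(1,0)&=\int\!\!\int_0^1(1-t)\varrho(t-a)\,dt\,\phi''(da).
\end{align*}
Put $b=|a-s|$. The first integrand is at least $\int_{b+1}^{b+3}\varrho\ge2\varrho(b+3)$, and the second is at most $\frac12\varrho((b-1)_+)$. If $b\le1+\kappa^2/4$, then
\[
\varrho((b-1)_+)/\varrho(b+3)\le\exp(1+8/\kappa^2)<4,
\]
so the first integrand dominates the second. Otherwise the second is at most $\varrho(\kappa^2/4)\le\exp(-\kappa^2/32)$.
\end{proof}

\begin{proposition}[General cones]\label{gauss}
Let $\B\subseteq\C+\rho\BB$, where $\C$ is compact and convex and $0\in\C\subseteq2\BB$. For all $r,\zeta>0$ there is an expendable MSA with parameters $(r,\alpha,\zeta)$, where
\[
\alpha=8r(1+w(\C))\sqrt{\log(3+12r/\zeta)}+\rho^2r^2/(2\zeta).
\]
\end{proposition}
\begin{proof}
Let $\A':=[0,1]^2\times\C$. Then $\A\subseteq\A'+\rho\BB$, $\A'\subseteq3\BB$ and $w(\A')\le1+w(\C)$. Put $\kappa^2:=32\log(3+12r/\zeta)$ and
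\[
\textstyle\Sigma_\ee:=\kappa^2\big(2r^2I-\sum_ie_ie_i^*\big).
\]
Since $|v|_*\le\|v\|$, admissibility gives $\kappa^2r^2I\preceq\Sigma_\ee\preceq2\kappa^2r^2I$. Define
\[
H_\ee(z):=\E\sigma_{\A'}(z+\Sigma_\ee^{1/2}\omega)+\frac{\zeta}{2r^2}\|z\|^2+\frac{\rho^2r^2}{2\zeta}.
\]
This function is smooth and strongly convex. Jensen's inequality gives $H_\ee\ge\sigma_{\A'}+\rho\|\cdot\|\ge\sigma$ and $H_\ee(0)\le\alpha$.

Let $H:=H_\ee$ and $H^+:=H_{(\ee,e)}$. Apply Lemma~\ref{oned} to the $3r$-Lipschitz function $\phi(s)=\E\sigma_{\A'}(z+se+\Sigma_{(\ee,e)}^{1/2}\omega)$. Its smoothing $\bar\phi$ is the same expression with $\Sigma_\ee$. The error term in the lemma is at most $\zeta/2$, and the quadratic term contributes at most $\zeta/2$ to $\D_H(z+e,z)$. Therefore
\begin{equation}\label{HH}
H^+(z+se)\le H(z+se)-\D_H(z+e,z)+\zeta\qquad\forall z\in\Z,\ s\in\{0,1\}.
\end{equation}

Following \cite{BT}, take the infimal convolution $h_\ee(z):=\min_{z'}\{\sigma(z-z')+H_\ee(z')\}$. Subadditivity of $\sigma$ gives $h_\ee\ge\sigma$, and the choice $z'=0$ gives $h_\ee\le\sigma+\alpha$. If $z'$ attains $h(z)$, then $h(z+y)-h(z)\le H(z'+y)-H(z')$ for all $y$. So the convex function $h$ is differentiable, $\nabla h(z)=\nabla H(z')$, and $\D_h(z+e,z)\le\D_H(z'+e,z')$. Finally, $h^+(z+se)\le\sigma(z-z')+H^+(z'+se)$. Using \eqref{HH} at $z'$ with $s=1$ and $s=0$, we obtain \eqref{E1} and \eqref{E0}.
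\end{proof}

For semidefinite constraints there is a closed formula, in the spirit of the corrected exponential weights of \cite{SL}. It also works under a weaker norm.

\begin{proposition}[Semidefinite cones]\label{lse}
Let $\Y$ consist of the symmetric block diagonal matrices with $J$ blocks of order $m$, let $\sigma_\B=\lambda_{\max}$, and let $n:=mJ+1$. Use the spectral norm of $y$ in the definition of $|\cdot|$. Then there are expendable MSAs with parameters
\[
{\rm(i)}\ \ \big(r,\ r\sqrt m\,(1+2\log n),\ 0\big),\qquad{\rm(ii)}\ \ \big(r,\ \nu\log n,\ r^2/\nu\big)\ \text{ for any }\nu\ge2r.
\]
\end{proposition}
\begin{proof}
For $z=(a,b,y)$, let $Z(z):={\rm Diag}(a,y+bI)$. Then $\sigma(z)=\lambda_{\max}(Z(z))$, and $Z(z)$ has spectral norm at most $|z|$. For an admissible list and unit vectors $\xi,\xi'$ we thus have $\sum_i(\xi^\top Z(e_i)\xi')^2\le r^2$. Summing over $\xi'$ in an orthonormal basis of one block gives $\sum_iZ(e_i)^2\preceq mr^2I$.

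For (i), let $\nu:=2r\sqrt m$ and
\[
V_\ee:=\frac2\nu\Big(mr^2I-\sum_iZ(e_i)^2\Big),\qquad h_\ee(z):=\nu\log\tr\exp\big((Z(z)+V_\ee)/\nu\big).
\]
Since $0\preceq V_\ee\preceq r\sqrt m\,I$, the stated $\alpha$ is valid. Let $Y:=Z(e)/\nu$, whose eigenvalues lie in $[-\frac12,\frac12]$. Let $U$ be the matrix exponential above, normalized to trace one. Then $\ip{\nabla h(z)}{e}=\nu\ip UY$. The Golden--Thompson inequality $\tr\exp(P+Q)\le\tr(\exp P\exp Q)$ gives
\begin{align*}
h^+(z+e)-h(z)&\le\nu\log\ip{U}{\exp(Y-2Y^2)}\le\nu\ip UY,\\
h^+(z)-h(z)&\le\nu\log\ip{U}{\exp(-2Y^2)}\le-\nu\ip{U}{Y^2},\\
h(z+e)-h(z)&\le\nu\log\ip{U}{\exp Y}\le\nu\ip{U}{Y+Y^2}.
\end{align*}
Here we used $\exp(t-2t^2)\le1+t$, $\exp(-2t^2)\le1-t^2$ and $\exp t\le1+t+t^2$ for $|t|\le\frac12$. The first line is \eqref{E1}, and the other two give \eqref{E0}.

For (ii), take $V_\ee=0$. Then $h^+=h$, and the third line gives $\D_h(z+e,z)\le r^2/\nu$.
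\end{proof}

\subsection{Optimality condition and oracle}
\begin{definition}
A point $x$ with $g(x)\le0$ is an {\em $\epsilon$-KKT point} of \eqref{P} if there are $\lambda\ge0$ and $u\in\B$ with
\[
\|\nabla f(x)+\lambda(\nabla\gamma(x)+DG(x)^*u)\|\le\epsilon,\qquad-\lambda(\gamma(x)+\ip{u}{G(x)})\le\epsilon.
\]
\end{definition}
This is an $(\epsilon,\epsilon,0)$-KKT point in the sense of \cite{XPS}, with multiplier $\lambda u$.

One {\em oracle call} takes $(x,d,u)\in\X\times\X\times\Y$ and returns $f(x)$, $\nabla f(x)$, $\gamma(x)$, $\nabla\gamma(x)$, $G(x)$, $DG(x)d$ and $DG(x)^*u$. Let $\T(\B,\epsilon)$ be the least number of calls with which a deterministic algorithm can output an $\epsilon$-KKT point of every problem satisfying Assumption~\ref{ass}, whatever the dimension of $\X$. The algorithm knows $\B$, and its other computations are not counted.

\section{An expendable smoothing method}\label{sec3}
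\subsection{Algorithm}
The method runs in phases, and each phase tries to lower $f$ by $3\mu$. A phase consists of epochs. An epoch applies a momentum method to a linearization of the problem. In Algorithm~\ref{alg}, $h$ always means $h_\ee$ for the current list $\ee$.

\begin{algorithm}\label{alg}\mbox{}
\begin{description}
\item[Require.] $\mu\in(0,1/60]$, $N\ge8$, $\delta:=\mu^2/(4N)$, and an expendable MSA with
\begin{equation}\label{par}
r=10\mu N^{-3/2},\qquad\alpha\le\mu,\qquad\zeta\le\delta/4.
\end{equation}
Set $x=x^0$.
\item[Step 1] (new phase). Set $\bar x=x$, $F:=\frac13(f-f(\bar x),\ \gamma+3\mu,\ G)$, $\widehat A=0$ and $\ee=\emptyset$.
\item[Step 2] (new epoch). If $\sigma(F(x))\le-\mu$, go to Step 1. Otherwise let $A:=DF(x)$, and set $z=F(x)$, $d=p=0$ and $t=0$.
\item[Step 3.] Let $v:=\nabla h(z)$. For $\tau\ge0$, define
\begin{gather*}
\hat q:=\mathop{\rm argmin}_{q\in\X}\Big\{\tfrac12\|q\|^2+\tau\ip{(A-\widehat A)^*v}{q}+h(z+\tau Ap+\tau\widehat Aq)\Big\},\\
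\hat z:=z+\tau Ap+\tau\widehat A\hat q,\qquad\pi(\tau):=\tfrac12\|\hat q\|^2+\D_h(z,\hat z).
\end{gather*}
If $\pi(1/N)\le\delta$, take $\tau=1/N$. Otherwise take $\tau\in(0,1/N)$ with $\pi(\tau)=\delta$. Let $\hat v:=\nabla h(\hat z)$ and $q:=-\tau A^*\hat v$.
\item[Step 4.] If $\|\hat q-q\|^2>\delta/2$ ({\em null step}), let $s:=2\delta\tau(\hat q-q)/\|\hat q-q\|^2$. Otherwise ({\em serious step}), let $s:=\tau\hat q$ and update, in this order,
\[
d\leftarrow d+\tau p+s,\quad z\leftarrow z+\tau Ap+As,\quad p\leftarrow p+q,\quad t\leftarrow t+\tau.
\]
\item[Step 5.] Append $e:=(A-\widehat A)s$ to $\ee$. If $s\ne0$, set $\widehat A\leftarrow\widehat A+es^*/\|s\|^2$.
\item[Step 6.] If $\|p\|\ge\mu$, set $x\leftarrow x+d$ and go to Step 2. Otherwise, if $t\ge1/4$, stop and return $x$. Otherwise go to Step 3.
\end{description}
\end{algorithm}

The subproblem in Step 3 is $1$-strongly convex, so $\pi$ is continuous. Since $\pi(0)=0$, the required $\tau$ exists. An {\em iteration} is one pass through Steps 3--6. It accesses $A$ only through $A^*v$, $Ap$, $A^*\hat v$ and $As$, and so costs at most three oracle calls. Note that $z=F(x)+Ad$ throughout an epoch, and that
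\begin{equation}\label{impr}
3\sigma(F(x))=\max\{f(x)-f(\bar x),\ g(x)+3\mu\}.
\end{equation}

\begin{lemma}[Well-definedness and length of a phase]\label{phase}
Suppose that Assumption~\ref{ass} holds, and that a phase starts with $g(\bar x)\le-3\mu$ and $f(\bar x)\le f(x^0)$. Then the following statements hold for this phase.
\begin{enumerate}[\rm(i)]
\item The list $\ee$ stays $r$-admissible. At every visit to Step 2, $\sigma(F(x))\le\mu$ and $x\in\Omega$.
\item There are at most $24N/\mu$ iterations.
\item If the algorithm stops, then some $\bar v\in\A$ satisfies $\|DF(x)^*\bar v\|\le4\mu$ and $\ip{\bar v}{F(x)}\ge-4\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
With the norm $|\cdot|$ on $\Z$, the derivative $DF$ is $1$-Lipschitz and has norm at most $1$ on $\Omega$. Each iteration starts with $\|p\|<\mu$ and $t<1/4$, and has $\|\hat q\|\le\sqrt{2\delta}\le\mu/4$. Therefore
\begin{equation}\label{sizes}
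t\le3/8,\qquad\|d\|\le\mu/2,\qquad\|s\|\le2\sqrt{2\delta}/N\le r/5.
\end{equation}

We first estimate the energy $\mathcal E:=h(z)+\frac12\|p\|^2$ for as long as the list remains admissible. The optimality condition in Step 3 reads
\begin{equation}\label{opt}
\hat q-q=\tau(A-\widehat A)^*(\hat v-v).
\end{equation}
In a null step, \eqref{opt} gives $\ip{\hat v-v}{e}=2\delta$. The gradient inequality for $h$ at $\hat z$ yields
\[
\D_h(z+e,z)\ge\ip{\hat v-v}{e}-\D_h(z,\hat z)\ge\delta.
\]
By \eqref{E0}, $\mathcal E$ decreases by at least $3\delta/4$.

In a serious step, the new point is $z^+=\hat z+e$, and $\ip{\hat v}{z^+-z}=-\ip{q}{p+\hat q}$. By \eqref{E1} at $\hat z$,
\[
h^+(z^+)\le h(\hat z)+\ip{\hat v}{e}+\zeta=h(z)-\D_h(z,\hat z)-\ip{q}{p+\hat q}+\zeta.
\]
Adding $\frac12\|p+q\|^2$, we get
\[
\mathcal E^+-\mathcal E\le-\pi(\tau)+\tfrac12\|q-\hat q\|^2+\zeta\le-\pi(\tau)+\delta/2.
\]
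Thus every iteration lowers $\mathcal E$ by at least $\delta/2$, except for serious steps with $\tau=1/N$, which raise it by at most $\delta/2$. An epoch has at most $3N/8$ such steps. After $j$ iterations of an epoch, therefore,
\begin{equation}\label{energy}
\mathcal E\le\mathcal E_{\rm start}-j\delta/2+\mu^2/8.
\end{equation}
Also $|F(x+d)-z|\le\|d\|^2/2\le\mu^2/8$. So an epoch that ends with $\|p\|\ge\mu$ after $j$ iterations lowers the quantity $h(F(x))$ by at least
\begin{equation}\label{drop}
\mu^2/4+j\delta/2.
\end{equation}
At the start of the phase, $h(F(x))\le\sigma(F(\bar x))+\mu=\mu$. Hence $\sigma(F(x))\le\mu$ at every visit to Step 2, and $x\in\Omega$ by \eqref{impr}. An epoch begins only if $h(F(x))\ge\sigma(F(x))>-\mu$. So it is preceded by fewer than $8/\mu$ epochs of the same phase.

We now prove admissibility by induction on the iterations. Fix $v'$ with $|v'|_*\le1$, and consider
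\[
Q:=\Big(\|(A-\widehat A)^*v'\|^2+\sum_{i:\,s_i\ne0}\ip{v'}{e_i}^2/\|s_i\|^2\Big)^{1/2}.
\]
Initially $Q\le1$. Step 5 projects $(A-\widehat A)^*v'$ onto $s^\perp$, so it leaves $Q$ unchanged. A change of epoch changes $A$, and hence $Q$, by at most $\|d\|\le\mu/2$. If the list was admissible before the current iteration, there have been fewer than $8/\mu$ such changes. Thus $Q\le5$ after the current iteration, and \eqref{sizes} gives $\sum_i\ip{v'}{e_i}^2\le r^2$. This proves (i).

After $j$ iterations of the phase, \eqref{energy} and \eqref{drop} give $\mathcal E\le\mu+\mu^2/8-j\delta/2$. On the other hand, $\mathcal E\ge\sigma(z)\ge\sigma(F(x))-\|d\|\ge-3\mu/2$. So $j\le6\mu/\delta$, which is (ii).

For (iii), let $\bar v:=t^{-1}\sum\tau\hat v$, summed over the serious steps of the last epoch. Then $\bar v\in\A$ and $\|A^*\bar v\|=\|p\|/t\le4\mu$. In each of these steps, $|\hat z-F(x)|\le\mu/2+r\le\mu$. By \eqref{sub},
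\[
\ip{\hat v}{F(x)}\ge\ip{\hat v}{\hat z}-\mu\ge\sigma(\hat z)-2\mu\ge\sigma(F(x))-3\mu\ge-4\mu.
\]
Averaging gives the claim.
\end{proof}

\subsection{Complexity analysis}
\begin{theorem}[Upper bound]\label{upper}
Suppose that Assumption~\ref{ass} holds, and let $\mu=\eta\epsilon/60$. Then Algorithm~\ref{alg} returns an $\epsilon$-KKT point after at most $CN\epsilon^{-2}$ oracle calls, all made at feasible points. Moreover, for every cone,
\[
\T(\B,\epsilon)\le C\ell^{1/3}\,\overline N(\B,\epsilon)\,\epsilon^{-2}.
\]
\end{theorem}
\begin{proof}
The first phase satisfies the hypothesis of Lemma~\ref{phase}. By \eqref{impr}, a phase that ends in Step 2 has $f(x)\le f(\bar x)-3\mu$ and $g(x)\le-6\mu$. So the next phase satisfies the hypothesis too, and there are at most $1+1/(3\mu)$ phases. The count of calls and the feasibility claim follow from Lemma~\ref{phase}(i) and (ii).

Write the vector in Lemma~\ref{phase}(iii) as $\bar v=(\beta,1-\beta,(1-\beta)u)$. Since $f(x)-f(\bar x)\le3\mu$, we obtain
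\begin{gather*}
\|\beta\nabla f(x)+(1-\beta)(\nabla\gamma(x)+DG(x)^*u)\|\le12\mu,\\
(1-\beta)(\gamma(x)+\ip{u}{G(x)})\ge-15\mu.
\end{gather*}
Suppose that $\beta<\eta/4$. The second inequality gives $\gamma(x)+\ip{u}{G(x)}\ge-20\mu\ge-\eta$. The first inequality and Assumption~\ref{ass}(iii) and (iv) then give $12\mu\ge3\eta/4-\eta/4$, which is false. Hence $\beta\ge\eta/4$. Dividing by $\beta$ shows that $x$ is an $\epsilon$-KKT point with $\lambda=(1-\beta)/\beta$.

Finally, take $r$ as in \eqref{par} and $\zeta=\delta/4$ in Proposition~\ref{gauss}. This gives
\[
\alpha\le80\mu N^{-3/2}(1+w(\C))\sqrt{\log(2000/\mu)}+800\rho^2/N^2.
\]
For $(\C,\rho)$ nearly optimal in \eqref{Nup}, this is at most $\mu$ when $N=C\ell^{1/3}\overline N(\B,\epsilon)$.
\end{proof}

\section{A lower bound for every cone}\label{sec4}
\begin{theorem}[Lower bound]\label{lower}
For every cone,
\[
\T(\B,\epsilon)\ge c\,\ell^{-8}\,\underline N(\B,\epsilon)\,\epsilon^{-2}.
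\]
\end{theorem}

By \cite{CDHS}, $c\epsilon^{-2}$ calls are needed to find a point with $\|\nabla f\|\le\epsilon$ when $\nabla f$ is $\frac14$-Lipschitz and $f(x^0)-\inf f\le1$. With $G=0$ and $\gamma=-2$, such problems satisfy Assumption~\ref{ass}. This proves the theorem when $\underline N\le1+\ell^3$.

In the remaining case, let $N:=\lfloor(\underline N-1)/\ell^3\rfloor\ge1$. By \eqref{Nlow}, there are a subspace $E\subseteq\Y$ and a number $b$ with
\begin{equation}\label{Eb}
\dim E\ge N/\epsilon,\qquad b\ge\ell^3N\sqrt\epsilon,\qquad\sigma_\B(y)\ge b\|y\|\quad\forall y\in E.
\end{equation}
It suffices to show that $\T(\B,\epsilon)\ge cN\ell^{-5}\epsilon^{-2}$. In the rest of this section $C$ is an absolute constant, and $\epsilon$ is so small that $\ell$ is large compared with $C$. Put
\[
\Lambda:=1/(\ell^2\epsilon),\qquad T:=\lfloor\Lambda/\ell\rfloor,\qquad K:=\lfloor\Lambda/16\rfloor.
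\]

\subsection{The hard instance}
The instance has $K$ blocks, which use the subspace $E$ in turn. Each block contains $T$ lines, and traversing a line takes $N$ calls. The complementarity tolerance is too loose to keep the two ends of a line close to each other. We therefore link consecutive lines in such a way that stationarity alone forces progress.

{\bf Lines.} Let $B_0:\R^{N+1}\to\R^N$ map $(a_0,\dots,a_N)$ to the consecutive differences of $(a_0/\sqrt N,a_1,\dots,a_{N-1},a_N/\sqrt N)$. Its kernel contains
\[
k_0:=(1,N^{-1/2},\dots,N^{-1/2},1),\qquad\|k_0\|\le\sqrt3.
\]
A vector $\xi\in(\R^{N+1})^T$ consists of $T$ lines. Let $t_i$ and $s_i$ be the first and last coordinates of line $i$, and let $B$ apply $B_0$ to every line. Then $\|B\|\le2$. Telescoping and the Cauchy--Schwarz inequality give $|\sum_i(s_i-t_i)|\le N\sqrt T\|B\xi\|$.

{\bf Blocks.} Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $a(s):=\int_0^s\varphi(s'-1)\,ds'$, so that $a(s)\ge s-2$. Fix a smooth nondecreasing $\beta:\R\to[0,4]$ with $\beta'=1$ on $[-1,1]$ and $\beta'=0$ outside $[-2,2]$. With $t_{T+1}:=\theta\in\R$, define
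\[
\Psi(\xi,\theta):=\sum_{i=1}^T\big[a(s_i)-t_i+(1-\varphi(s_i))\beta(t_{i+1})\big]-\beta(\theta).
\]
With the convention $\varphi(s_0):=1$, its partial derivatives are
\begin{equation}\label{partials}
\begin{gathered}
\partial_{t_i}\Psi=-1+(1-\varphi(s_{i-1}))\beta'(t_i),\qquad\partial_{s_i}\Psi=\varphi(s_i-1)-\varphi'(s_i)\beta(t_{i+1}),\\
\partial_\theta\Psi=-\varphi(s_T)\beta'(\theta)\le0.
\end{gathered}
\end{equation}
So $\nabla\Psi$ is $C$-Lipschitz, $\|\nabla\Psi\|\le C\sqrt T$, and $|\Psi|\le CT+C\sqrt T\|\xi\|$. The functions $a(s)-sa'(s)$, $s\varphi'(s)$ and $t\beta'(t)$ are bounded. Hence
\begin{equation}\label{Psi}
|\Psi-\ip{\nabla_\xi\Psi}{\xi}|\le CT,\qquad\Psi\ge-N\sqrt T\|B\xi\|-6T.
\end{equation}

{\bf Gates.} Let $z=(\xi_1,\theta_1,\dots,\xi_K,\theta_K)\in\R^M$, where $M:=K(T(N+1)+1)$. Define
\begin{gather*}
Z_k:=\{z:\ \theta_j\ge3\Lambda\ \ \forall j<k,\quad\theta_k\le\Lambda,\quad\|\xi_k\|\le2\Lambda\},\\
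\chi_k(z):=\big(1-{\rm dist}(z,Z_k)^2/\Lambda^2\big)_+^\ell.
\end{gather*}
The convex sets $Z_k$ are at mutual distance at least $2\Lambda$, so at most one $\chi_k$ is positive at any point. The gradient $\nabla\chi_k$ is $C\ell^2/\Lambda^2$-Lipschitz, and
\begin{equation}\label{gate}
\|\nabla\chi_k\|\le(2\ell/\Lambda)\chi_k^{1-1/\ell}\le(6\ell/\Lambda)(\chi_k+\epsilon).
\end{equation}
For the last inequality, distinguish whether or not $\chi_k\ge\exp(-\ell)$.

Define $U$ by $U(0)=0$ and $U'(\theta)=-\min\{|\theta|,\ell,(4\Lambda-\theta)_+\}$. Given linear isometries $Q_k:\R^{TN}\to E$, put
\begin{align*}
\tilde f(z)&:=\sum_k\big[U(\theta_k)+\tfrac12(\|\xi_k\|-\Lambda)_+^2+\chi_k(z)\Psi(\xi_k,\theta_k)\big],\\
\tilde G(z)&:=\sum_k\chi_k(z)Q_kB\xi_k.
\end{align*}
Given a linear isometry $V:\R^M\to\R^{3M}$, the instance has variables $(x,y)\in\R^{3M}\times\R$, initial point $(0,1/4)$, and
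\begin{equation}\label{inst}
f(x,y):=\frac{\tilde f(\Lambda V^*x)}{\ell\Lambda^2}+\frac y2,\qquad\gamma(x,y):=-y,\qquad G(x,y):=\frac{\tilde G(\Lambda V^*x)}{\ell^3\Lambda}.
\end{equation}

\begin{lemma}\label{valid}
The instance \eqref{inst} satisfies Assumption~\ref{ass}.
\end{lemma}
\begin{proof}
Where $\chi_k>0$ we have $\|\xi_k\|\le3\Lambda$ and $|\Psi(\xi_k,\theta_k)|\le C\sqrt T\Lambda$. Since $\ell^2\sqrt T\le\Lambda$, the product rule shows that $\nabla\tilde f$ is $C$-Lipschitz. It also shows that $\|D\tilde G\|\le C\ell$ and that $D\tilde G$ is $C\ell^2/\Lambda$-Lipschitz. So $\nabla f$ and $DG$ are $C/\ell$-Lipschitz and $\|DG\|\le1$. This gives (i).

Let $f_0$ be the first term of $f$. We have $\tilde f(0)\le CT$ and $\tilde f\ge-4K\ell\Lambda-C\sqrt T\Lambda$, so $f_0(0)-\inf f_0\le1/2$. Feasible points have $y\ge0$ by \eqref{Eb}, and $\tilde G(0)=0$. This gives (ii). On $\Omega$ we have $f_0-\inf f_0\le2$, so $\|\nabla f_0\|^2\le4C/\ell\le1/4$, which gives (iii). Item (iv) holds because $\partial_y\gamma=-1$ and $G$ does not depend on $y$.
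\end{proof}

\begin{lemma}\label{nokkt}
If $z=\Lambda V^*x$ has $\theta_K=0$, then $(x,y)$ is not an $\epsilon$-KKT point of \eqref{inst}.
\end{lemma}
\begin{proof}
Suppose that it is one, with multipliers $\lambda$ and $u$. Stationarity in $y$ gives $\lambda\in[1/4,1]$. Put $\tilde u:=\lambda\Lambda u/\ell^2$ and $R:=\nabla\tilde f(z)+D\tilde G(z)^*\tilde u$. Feasibility gives $y\ge b\|G\|$, and \eqref{Eb} gives $\lambda b\Lambda/\ell^2\ge N\sqrt\Lambda/4\ge N\sqrt T$. After rescaling, the KKT conditions therefore imply
\begin{equation}\label{S}
\|\tilde u\|\le\Lambda/\ell^2,\qquad\|R\|\le1/\ell,\qquad\ip{\tilde u}{\tilde G(z)}\ge N\sqrt T\|\tilde G(z)\|-\Lambda/\ell.
\end{equation}
Let $L_k:=\Psi(\xi_k,\theta_k)+\ip{\tilde u}{Q_kB\xi_k}$. Then $R$ is the gradient of
\[
\textstyle\sum_k\big[U(\theta_k)+\frac12(\|\xi_k\|-\Lambda)_+^2+\chi_kL_k\big].
\]

We first claim that, for every $k$,
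\begin{equation}\label{claim}
(\|\xi_k\|-\Lambda)_+\le C/\ell\qquad\text{and}\qquad|L_k|\,\|\nabla\chi_k\|\le C.
\end{equation}
If $\chi_k=0$, then $\nabla\chi_k=0$, and \eqref{claim} follows from $\|R\|\le1/\ell$.

Let $\chi_k>0$. Then $\|\nabla L_k\|\le C\Lambda/\ell^2$ and $|L_k|\le C\Lambda^2/\ell^2$, so $\|\nabla(\chi_kL_k)\|\le C\Lambda/\ell$. The $\xi_k$-component of $R$ now shows that $\|\xi_k\|<2\Lambda$, and hence $\nabla_{\xi_k}\chi_k=0$. Take the inner product of this component with $\xi_k$ and use the first bound in \eqref{Psi}. We get
\[
\chi_kL_k+\|\xi_k\|(\|\xi_k\|-\Lambda)_+\le CT+2\Lambda/\ell\le C\Lambda/\ell.
\]
Since $\tilde G(z)=\chi_kQ_kB\xi_k$, the last bounds in \eqref{Psi} and \eqref{S} give $\chi_kL_k\ge-6T-\Lambda/\ell$. These two estimates prove the first part of \eqref{claim}, and also $|\chi_kL_k|\le C\Lambda/\ell$. The second part follows from \eqref{gate}, because $\epsilon|L_k|\le C\Lambda/\ell$ as well.

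Next, consider the component
\[
R_{\theta_j}=U'(\theta_j)+\chi_j\partial_\theta\Psi(\xi_j,\theta_j)+\textstyle\sum_kL_k\partial_{\theta_j}\chi_k.
\]
The middle term is nonpositive. The sum has at most one nonzero term, so it is at most $C$. It vanishes unless $\theta_j\in(\Lambda,3\Lambda)$, and there $U'=-\ell$. Hence $R_{\theta_j}\le-1$ whenever $|\theta_j|\ge1$ and $\theta_j\le3\Lambda$. By \eqref{S}, each $\theta_j$ thus satisfies $|\theta_j|<1$ or $\theta_j>3\Lambda$.

Let $k$ be the first index with $|\theta_k|<1$. It exists because $\theta_K=0$. By \eqref{claim}, $z\in Z_k$, so $\chi_k=1$ and $\nabla\chi_k=0$. It follows from \eqref{S} and \eqref{claim} that $\|\nabla_{\xi_k}L_k\|\le C/\ell$.

Suppose that some line of $\xi_k$ has $s_i\le1$, and take the first such $i$. Differentiate $L_k$ along the vector $k_0$ placed in line $i$. The term with $\tilde u$ drops out, and \eqref{partials} gives the value $\partial_{t_i}\Psi+\partial_{s_i}\Psi\le-1$. This contradicts $\|\nabla_{\xi_k}L_k\|\le C/\ell$. Hence $s_T>1$. But then $\partial_\theta\Psi(\xi_k,\theta_k)=-1$ and $R_{\theta_k}\le-1$, which contradicts \eqref{S}.
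\end{proof}

\subsection{The resisting oracle}
\begin{proof}[Proof of Theorem~\ref{lower}]
Number the coordinates of $z$ from $1$ to $M$ in their natural order. Each row of $B$ joins two consecutive coordinates $j$ and $j+1$ of some block $k$. Denote the corresponding column of $Q_k$ by $w_j$, and denote the columns of $V$ by $v_j$.

Consider a deterministic algorithm that makes fewer than $M$ calls. Pad the calls, and regard the output as the point of call $M$. We choose the columns as the calls arrive. When call $j$ is made, let $k$ be the block that contains coordinate $j$.
\begin{itemize}
\item Choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to the $x$-parts of all points and directions in calls $1,\dots,j$. This is possible in $\R^{3M}$.
\item If a row of $B$ joins $j$ and $j+1$, choose a unit vector $w_j\in E$ orthogonal to the earlier columns of $Q_k$ and to the vectors $u$ of all calls $j'\le j$ with $j'$ in block $k$. This is possible because $2(T(N+1)+1)\le N/\epsilon\le\dim E$.
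\end{itemize}

We check that the answer to call $j$ does not depend on later choices. The point and the direction of this call have zero coordinates from $j$ onward. In particular $\theta_k=0$, so the gates of all later blocks vanish near the point. The columns of all earlier blocks are already fixed.

In block $k$, the values of $\tilde G$ and of its directional derivative involve only columns $w_i$ with $i<j$. The vector $u$ is orthogonal to every $w_i$ of block $k$ with $i\ge j$. So $D\tilde G(z)^*u$ depends only on columns already chosen and is supported on coordinates $1,\dots,j$. By \eqref{partials}, $\beta'(0)=1$ and $U'(0)=0$, the same support condition holds for $\nabla\tilde f(z)$. Thus the answer is determined by the columns chosen so far.

The run is therefore a run on the completed instance, which is valid by Lemma~\ref{valid}. Its output is orthogonal to $v_M$, so it has $\theta_K=0$. By Lemma~\ref{nokkt}, it is not an $\epsilon$-KKT point. Hence $\T(\B,\epsilon)\ge M\ge KTN\ge cN\ell^{-5}\epsilon^{-2}$.
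\end{proof}

\section{Optimal complexity for classes of cones}\label{sec5}
We now compare the two bounds. The first result applies to all cones.

\begin{theorem}[Many constraints in an arbitrary cone]\label{every}
Let $\K\subset\Y$ be any closed convex pointed cone with nonempty interior. If $\epsilon\le1/\dim\Y$ and $J\ge4/\epsilon$, then
\[
\T(\B_J,\epsilon)=\widetilde\Theta\big((1+w(\B))^{2/3}\epsilon^{-2}\big).
\]
The upper bound holds without these restrictions on $\epsilon$ and $J$.
\end{theorem}
\begin{proof}
Since $\sigma_\B$ is $1$-Lipschitz, Gaussian concentration gives $w(\B_J)\le w(\B)+\sqrt{2\log J}$. The upper bound follows from \eqref{Nw} and Theorem~\ref{upper}.

Take $k$, $b$ and the subspace $E$ from Lemma~\ref{section}, and let $W:=b\sqrt k$. By Theorem~\ref{lower}, it suffices to show that $\underline N(\B_J,\epsilon)\ge W^{2/3}/2$. We may assume $W\ge1$. Let $J':=\lceil W^{2/3}/(k\epsilon)\rceil$ and $n:=J'k$. Since $k\epsilon\le1$, we have $W^{2/3}\le n\epsilon\le2W^{2/3}$. Since $b\le1$, we have $W^{2/3}\le k$ and so $2J'\le J$.

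The vectors $y=(y_1,-y_1,\dots,y_{J'},-y_{J'},0,\dots,0)$ with $y_j\in E$ form an $n$-dimensional subspace of $\Y^J$. On it,
\[
\sigma_{\B_J}(y)\ge\max_j\|y_j\|_\B\ge b\|y\|/\sqrt{2J'}=W\|y\|/\sqrt{2n}.
\]
Hence $b_n(\B_J)/\sqrt\epsilon\ge W^{2/3}/2$, as required.
\end{proof}

\begin{theorem}[Nonlinear semidefinite programs]\label{sdp}
Let $\K=(\mathcal S^m_-)^J$ and $\sigma_\B=\lambda_{\max}$, where $m\ge2$ and $Jm^{5/3}\ge1/\epsilon$. Then
\[
\T(\B,\epsilon)=\widetilde\Theta\big(\min\{m^{1/3}\epsilon^{-2},\ \epsilon^{-5/2}\}\big).
\]
This holds whether $\Y$ carries the Frobenius norm or the spectral norm in Assumption~\ref{ass}. The upper bound holds for all $m$ and $J$.
\end{theorem}
\begin{proof}
The spectral norm gives the larger class of problems, so we prove the upper bound for it. The analysis of Algorithm~\ref{alg} uses only that $|\cdot|$ is a norm and that $|v|_*\le1$ on $\A$. It therefore applies with Proposition~\ref{lse}. Part (i) of that proposition satisfies \eqref{par} with $N=Cm^{1/3}\log^{2/3}(mJ+1)$. Part (ii), with $\nu=\mu/\log(mJ+1)$, satisfies it with $N=C\epsilon^{-1/2}\log(mJ+1)$.

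For the lower bound, use the Frobenius norm. Let $R:=\lceil m^{-2/3}/(3\epsilon)\rceil$. By hypothesis $R\le J\lfloor m/2\rfloor$, so we can write $R=\sum_{j=1}^Jr_j$ with integers $0\le r_j\le m/2$. Consider the matrices $y$ whose $j$th block is
\[
\begin{pmatrix}0&Y_j\\Y_j^\top&0\end{pmatrix},\qquad Y_j\in\R^{r_j\times(m-r_j)}.
\]
They form a subspace of dimension $n\ge Rm/2$. Each has rank at most $2R$ and a spectrum symmetric about zero, so $\lambda_{\max}(y)\ge\|y\|/\sqrt{2R}$. Thus $n\epsilon\ge m^{1/3}/6$ and $b_n(\B)/\sqrt\epsilon\ge(m^{-2/3}+2\epsilon)^{-1/2}$. Now apply Theorem~\ref{lower}.
\end{proof}

The base of $\R^m_-$ has width at most $\sqrt{2\log m}$. For $m\ge\epsilon^{-3/5}$, Theorems~\ref{upper} and \ref{sdp} therefore separate $\mathcal S^m_-$ from $\R^m_-$ by the factor $\min\{m^{1/3},\epsilon^{-1/2}\}$, up to logarithms, although their MSA parameters in \cite{XPS} are the same.

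\begin{theorem}[Cones of symmetric norms]\label{sym}
Let $\nu\le\|\cdot\|_2$ be a norm on $\R^m$ that is invariant under permutations and sign changes, where $m\ge2\epsilon^{-3/2}$. Let $\K=\{(y,s):\nu(y)\le s\}$, with the base for which $\sigma_\B(y,s)=(\nu(y)-s)/\sqrt2$. Let $\phi(j)$ be the norm of a vector with $j$ ones and $m-j$ zeros. Then $\T(\B,\epsilon)=\widetilde\Theta(N_\nu\epsilon^{-2})$, where
\[
N_\nu:=1+\max_{j\le m}\,\min\big\{j\epsilon,\ \phi(j)/\sqrt{j\epsilon}\big\}.
\]
For $\nu=\|\cdot\|_p$ with $2\le p<\infty$, this is $\widetilde\Theta(\epsilon^{-2-2/(3p-2)})$.
\end{theorem}
\begin{proof}
If $y$ is supported on the first $j$ coordinates, then averaging its absolute values over permutations gives $\nu(y)\ge\phi(j)\|y\|_1/j$. By Kashin's theorem \cite[Chapter~6]{Pi}, $\R^j$ has a subspace of dimension at least $j/2$ on which $\|y\|_1\ge c\sqrt j\|y\|_2$. Hence $b_{\lceil j/2\rceil}(\B)\ge c\phi(j)/\sqrt j$, and $\underline N\ge cN_\nu$.

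Let $n:=\lceil N_\nu/\epsilon\rceil$. Since $\phi(j)\le\sqrt j$, we have $n\le m$. By the definition of $N_\nu$, $\phi(j)\le N_\nu\sqrt{j\epsilon}$ for all $j\ge n$.

Let $u$ lie in the dual unit ball of $\nu$. Its $j$ largest absolute entries sum to at most $\phi(j)$. So its $n$ largest entries have $\ell_1$ norm at most $\phi(n)\le\sqrt2N_\nu^{3/2}$. The remaining entries have squared Euclidean norm at most
\[
\textstyle\sum_{j>n}\phi(j)^2/j^2\le N_\nu^2\epsilon\log m.
\]
Take $\C=\{u:\|u\|_1\le\phi(n)\}\times[-1,0]$ in \eqref{Nup}. Its width is at most $1+\phi(n)\sqrt{2\log(2m)}$, so $\overline N\le CN_\nu\sqrt{\log m}$. Theorems~\ref{upper} and \ref{lower} give the formula.

For the $p$-norm, $\phi(j)=j^{1/p}$. The two terms in the minimum balance at $j=\epsilon^{-3p/(3p-2)}$, where they equal $\epsilon^{-2/(3p-2)}$.
\end{proof}

\section{Concluding remarks}\label{sec6}
We have shown that, with many constraints, the Gaussian width of the base determines the first-order complexity of nonconvex conic-constrained optimization for every cone. Two limits of the results should be stated.

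{\bf Cost of the subproblems.} Our bounds count oracle calls and not arithmetic operations. Algorithm~\ref{alg} stores a model of the Jacobian, and its subproblems are smooth and strongly convex but do not reduce to one-dimensional root finding as those in \cite{XPS} do. We assumed that they are solved exactly. For semidefinite cones, evaluating $h$ takes one eigenvalue decomposition. For general cones it involves a Gaussian integral. We did not treat the nonsmooth difference-of-convex terms allowed in \cite{XPS}.

{\bf Cases left open.} Theorems~\ref{upper} and \ref{lower} hold for every cone, but we have proved that they match only in the settings of section~\ref{sec5}. In particular, we have not determined the complexity of a single semidefinite constraint of order $m<\epsilon^{-3/5}$. The lower bound is proved only for deterministic algorithms.

\end{document}
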